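# Exact Interpolation Threshold for the Kernel Logistic Regression of an Understandable ReLU Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many samples can be interpolated by the kernel logistic regression associated with SATURNN, an additive ReLU network with $p$ neurons and $2p+1$ parameters. For $d\ge2$ features with any bounded density, we compute the limiting rank of its Gram matrix and prove that invertibility has a sharp threshold. This threshold always lies strictly below the number of parameters. Its largest value, attained by uniform features, is
$$c_d=2\left(\frac{2d-2}{2d-3}\right)^{2d-3}\left(\frac{d-1}{d}\right)^{d}$$
samples per neuron. With two uniform features, interpolation stops at one sample per neuron, which is half the parameter count.

## 1. Introduction

Additive neural networks are valued because the effect of each feature can be read from a single curve (Agarwal et al., 2021). The SATURNN model of Guyomard et al. (2023) builds these curves from ReLU neurons with random knots. Its authors associate three convex models with it: a Logistic Regression (LR) on its tangent features, a Kernel Logistic Regression (KLR), and an Expected KLR (EKLR) whose kernel is averaged over the initialization. EKLR can fit any labels on any number of generic samples, whereas KLR has a kernel of finite rank. We ask at which sample size KLR loses this ability.

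For the tangent kernel of fully connected networks (Jacot et al., 2018), Montanari & Zhong (2022) ask whether counting parameters predicts the interpolation threshold. They prove that it does in high dimension, up to a polylogarithmic factor, and their simulations place the transition at one sample per parameter. In fixed dimension, Karhadkar et al. (2024) give sufficient widths that are superlinear in the sample size. Becchetti et al. (2026) treat random features on separated data, and Madden & Thrampoulidis (2023) compute generic ranks for smooth activations. These results do not cover SATURNN, and they do not give the constant in the threshold of a randomly initialized ReLU network.

The closest mathematical results concern sparse random matrices. Bordenave et al. (2011) and Coja-Oghlan et al. (2020) obtain rank formulas for diluted graphs and for matrices with prescribed degrees. Dietzfelbinger et al. (2010) connect rank thresholds with cuckoo hashing, whose thresholds for larger buckets are also known (Cain et al., 2007; Fernholz & Ramachandran, 2007; Lelarge, 2012). The matrix that arises here falls outside these models: its columns come in pairs with identical supports, and its degrees are correlated through the feature distribution. We adapt the resolvent method of Bordenave et al. (2011) to it.

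We make four contributions. Firstly, we show that the dense tangent features of SATURNN become sparse after a change of basis. Secondly, we obtain a variational formula for their rank, allowing dependent features. Thirdly, we prove a sharp threshold for exact invertibility, with polynomial conditioning below it when $d\ge3$. Finally, we compute the threshold in closed form on cubes, and asymptotically on the Euclidean ball.

Section 2 recalls the models. Section 3 gives the rank formula and Section 4 the threshold. Section 5 works out examples and Section 6 concludes.

## 2. SATURNN and Its Gram Matrix

### 2.1. Model and initialization

With $\phi=\max\{0,\cdot\}$ and $\theta=(\beta,b)\in\mathbb R^{2p+1}$, the SATURNN score is
$$\psi(x,\theta)=\frac1{\sqrt p}\Big[\beta_0+\sum_{k=1}^p\beta_k\,\phi(s_kx_{\upsilon(k)}+b_k)\Big].$$
The signs $s_k\in\{-1,1\}$ and selectors $\upsilon(k)\in\{1,\dots,d\}$ are uniform and are not trained. The initialization $\theta^{(0)}$ has $\beta_k^{(0)}\sim\mathcal N(0,1)$ and $b_k^{(0)}\sim\mathcal U[-r,r]$. All these variables are independent. Hence the *knots* $\tau_k=-s_kb_k^{(0)}$ are uniform and independent of the signs.

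The samples $x^{(1)},\dots,x^{(N)}$ are independent copies of a vector $X$ with a bounded density $f$ on $[-r,r]^d$, and are independent of the network. This cube contains the ball $\mathcal B_2^d(0,r)$ used by Guyomard et al. (2023). We set $F=(2r)^d\|f\|_\infty$.

Unless stated otherwise, $d\ge2$, $r$ and $f$ are fixed, and
$$p\to\infty,\qquad N/p\to c\in(0,\infty).$$
We write w.h.p. for "with probability tending to one". The letter $C$ denotes constants independent of $N$ and $p$.

### 2.2. Interpolation

Up to the factor $p^{-1/2}$, the entries of $g_0(x)=\nabla_\theta\psi(x,\theta^{(0)})$ are
$$1,\qquad \phi\big(s_k(x_{\upsilon(k)}-\tau_k)\big),\qquad \beta_k^{(0)}\mathbb 1\{s_k(x_{\upsilon(k)}-\tau_k)>0\}.\tag{1}$$
The LR score is $\psi(x,\theta^{(0)})+g_0(x)^T\eta$. The KLR score is $\sum_j\alpha_jg_0(x^{(j)})^Tg_0(x)$. Let $G$ have rows $g_0(x^{(j)})^T$, so that $\mathbf K_0=GG^T$ is the KLR Gram matrix.

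**Proposition 2.1** (Meaning of invertibility)**.** *Almost surely, the following are equivalent.*

1. *$\mathbf K_0$ is invertible.*
2. *LR, or equivalently KLR, with unconstrained coefficients strictly separates each of the $2^N$ labelings of the samples.*
3. *For every $R>0$, the SATURNN score vectors with $\|\theta-\theta^{(0)}\|_2\le R$ cover a neighborhood of the initial score vector in $\mathbb R^N$.*

*Proof.* If $G$ is onto, item 2 is immediate and item 3 follows from the submersion theorem. Otherwise, take $\alpha\ne0$ with $G^T\alpha=0$. The inner product of $\alpha$ with the LR or KLR score vector is constant, so the sign patterns of $\alpha$ and $-\alpha$ cannot both be realized. For small $R$, no knot crosses a sample, and every SATURNN score vector lies in the column space of $G$. □

The EKLR Gram matrix, which is the expectation of $\mathbf K_0$ over the network, is almost surely invertible for every $N$. Indeed, a null vector $\alpha$ satisfies $\sum_j\alpha_j\mathbb 1\{x_1^{(j)}>\tau\}=0$ for almost every $\tau$, which forces $\alpha=0$.

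## 3. Rank of the Gram Matrix

### 3.1. Sparse representation

The $p_i$ knots of feature $i$ cut its range into $p_i+1$ intervals, called *cells*. Each sample belongs to $d$ cells, the sides of its orthotope. If sample $j$ belongs to cell $I$, let $t_{jI}\in[0,1]$ be its relative position in $I$, and put $u_{jI}=(1,t_{jI})^T$.

Define $B\in\mathbb R^{N\times2(p+d)}$ with two columns per cell. Its block $(j,I)$ is $u_{jI}^T$ if $j$ belongs to $I$, and zero otherwise.

**Lemma 3.1** (Change of basis)**.** *W.h.p., $G$ and $B$ have the same column space, and $B=GZ$ for a matrix with $\|Z\|_2\le Cp^5$.*

*Proof.* See Appendix A. □

A nonzero $N\times N$ minor of $B$ provides an assignment of each sample to one of its $d$ cells, with at most two samples per cell. Interpolation thus requires solving a cuckoo hashing problem whose buckets are the cells. An assignment does not by itself exclude cancellations in the minor, so we study the spectrum of $BB^T$.

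Let $\rho_n$ be the distance from row $n$ of $B$ to the span of the preceding rows, and write $\log^-=\max\{0,-\log\}$. The next lemma is a random version of the determinant argument of Lück (1994).

**Lemma 3.2** (Few small eigenvalues)**.** *With $\lambda$ running over the eigenvalues of $BB^T$,*
$$\mathbb E\sum_{\lambda>0}\log^-\lambda\le CN,\qquad \mathbb E\sum_{n:\,\rho_n>0}\log^-\rho_n\le CN.$$

*Proof.* See Appendix B. □

### 3.2. Rank formula

A *profile* $q=(q_1,\dots,q_d)$ consists of measurable functions $q_i:[-r,r]\to[0,1]$. With $S(z)=3z^2-2z^3$, define
$$A(q)=\mathbb E\prod_{i=1}^dS\big(q_i(X_i)\big),\qquad V(q)=\frac1{rd}\sum_{i=1}^d\int_{-r}^rq_i(t)^3\,dt.$$

**Theorem 3.3** (Limiting rank)**.** *In probability,*
$$\frac{N-\operatorname{rank}\mathbf K_0}{p}\longrightarrow\Delta(c):=\sup_q\,\{cA(q)-V(q)\}.$$

*Proof.* See Appendix C. □

Informally, a profile describes a group of $NA(q)$ samples that share only $pV(q)$ parameters. The theorem says that the most overloaded group accounts for the whole rank deficiency.

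## 4. Interpolation Threshold

### 4.1. From almost full rank to full rank

The function $\Delta$ vanishes exactly when $c\le c^*(f)$, where
$$c^*(f)=\inf_{q:\,A(q)>0}\frac{V(q)}{A(q)}.$$
Below this value, Theorem 3.3 still allows $o(p)$ linear relations among the rows. To exclude them, we show that small sets of samples occupy many cells. Let $\Gamma(J)$ be the set of cells met by the samples in $J$.

**Lemma 4.1** (Expansion)**.** *There is $\delta>0$ such that, w.h.p., $|\Gamma(J)|>(d-\frac54)|J|$ for all $J$ with $1\le|J|\le\delta N$.*

*Proof.* See Appendix D. □

**Theorem 4.2** (Sharp threshold)**.** *If $c<c^*(f)$, then $\mathbf K_0$ is invertible w.h.p. If $c>c^*(f)$, then w.h.p. its null space has dimension of order $N$.*

*Proof.* See Appendix E. □

### 4.2. Largest possible threshold

**Theorem 4.3** (Closed form)**.** *Let*
$$c_d=2\left(\frac{2d-2}{2d-3}\right)^{2d-3}\left(\frac{d-1}{d}\right)^{d}.$$
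*Every bounded density satisfies $c_d/F\le c^*(f)\le c_d<2$. In particular, $c^*(f)=c_d$ for the uniform density on $[-r,r]^d$.*

*Proof.* See Appendix F. □

For instance, $c_2=1$ and $c_3=1024/729$. A width proportional to $N$ always suffices, but no bounded density attains the value $2$ predicted by counting parameters.

### 4.3. Conditioning

Guyomard et al. (2023) constrain $\eta$ to a ball, so the size of the interpolating vector matters.

**Theorem 4.4** (Polynomial conditioning)**.** *If $d\ge3$ and $c<c^*(f)$, then w.h.p. $\lambda_{\min}(\mathbf K_0)\ge p^{-16}$. Consequently, every $y\in\mathbb R^N$ equals $G\eta$ for some $\eta$ with $\|\eta\|_2\le p^8\|y\|_2$.*

*Proof.* See Appendix G. □

We have not optimized the exponent. For $d=2$, we prove invertibility only.

## 5. Examples

### 5.1. Uniform features on a cube

Call a sample *locked* if its row of $G$ lies in the span of the other rows. Its fitted score is then determined by the other fitted scores. Below the threshold, w.h.p. no sample is locked.

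**Proposition 5.1** (Discontinuous transition)**.** *Let $X$ be uniform on $[-\ell,\ell]^d$ with $0<\ell\le r$, and put $z_d=\frac{2d-3}{2d-2}$. Then $c^*(f)=c_d\ell/r$. For every $c>c^*(f)$, the expected fraction of locked samples is at least $S(z_d)^d-o(1)$.*

*Proof.* See Appendix H. □

Table 1 evaluates these formulas. The largest cube inside the ball has $\ell=r/\sqrt d$.

| $d$ | 2 | 3 | 4 | 15 |
|---|---|---|---|---|
| Threshold for $\ell=r$ | 1 | 1.405 | 1.575 | 1.897 |
| Threshold for $\ell=r/\sqrt d$ | 0.707 | 0.811 | 0.787 | 0.490 |
| Locked fraction bound $S(z_d)^d$ | 0.250 | 0.601 | 0.735 | 0.945 |

*Table 1.* Thresholds in samples per neuron. Parameter counting predicts 2.

### 5.2. Uniform features on the ball

**Proposition 5.2** (Threshold on the ball)**.** *Let $f_d$ be the uniform density on $\mathcal B_2^d(0,r)$. As $d\to\infty$,*
$$c^*(f_d)\sim\sqrt{\frac{8\log d}{d}}.$$

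*Proof.* See Appendix I. □

The knots are spread over $[-r,r]$, while the coordinates of a typical sample are at most about $r\sqrt{2\log d/d}$ in absolute value. To first order, each knot in this smaller range accounts for two samples and the other knots for none.

## 6. Conclusion

The KLR of SATURNN interpolates arbitrary labels up to an explicit number of samples per neuron, which is always smaller than two. The loss comes from groups of samples that overload their cells, and a variational formula measures it for every bounded density. The results concern the tangent models, and the network itself near its initialization. We leave open the critical case $c=c^*(f)$, the conditioning for $d=2$, and the capacity when the knots move far.

## A. Proof of Lemma 3.1

Each function in (1) depends on at most one feature and is affine on its cells. Hence the column space of $G$ is contained in that of $B$.

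For the converse, we first show that w.h.p. each feature has a cell $(\tau,\tau')$ with no sample, whose left knot has sign $+1$ and whose right knot has sign $-1$. Fix $m$. The $m$ shortest interior spacings of the uniform knots have total length $O_{\mathbb P}(p^{-2})$. Since $f$ is bounded and $N=O(p)$, they contain no sample w.h.p. At least $m/2$ of them have pairwise disjoint endpoints, and each of these independently has the required signs with probability $1/4$. The failure probability is at most $(3/4)^{m/2}+o(1)$, and $m$ is arbitrary.

Identify functions with their values on the samples. For a neuron $k$ of feature $i$, put $\chi_k=\mathbb 1\{s_k(x_i-\tau_k)>0\}$. The column space of $G$ contains $1$, $\chi_k$ and
$$x_i\chi_k=s_k\phi(s_k(x_i-\tau_k))+\tau_k\chi_k.$$
Using the empty cell, it also contains
$$x_i=x_i\mathbb 1\{x_i>\tau\}+x_i\mathbb 1\{x_i<\tau'\}.$$
Taking complements and differences gives $\mathbb 1\{x_i\in I\}$ and $x_i\mathbb 1\{x_i\in I\}$ for every cell $I$. The column spaces are therefore equal.

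W.h.p., all $|\beta_k^{(0)}|$ exceed $p^{-3/2}$ and all cells are longer than $p^{-5/2}$. The construction then expresses each column of $B$ through a bounded number of columns of $G$, with coefficients $O(p^{1/2+3/2+5/2})$. The Frobenius norm of $Z$ is thus $O(p^5)$. □

## B. Proof of Lemma 3.2

Fix the incidence pattern between samples and cells. Each of the $dN$ variables $t_{jI}$ occurs in one entry of $B$. Every minor is therefore a polynomial with integer coefficients that is affine in each variable. A minor that is not the zero polynomial is almost surely nonzero. So the pattern almost surely determines the set of rows with $\rho_n>0$. Choose a nonzero maximal minor $D$ of these rows by a rule depending only on the pattern.

Suppose first that $f$ is uniform. Given the knots and the pattern, the $t_{jI}$ are independent and uniform on $[0,1]$. For real numbers $D_1\ne0$ and $D_2$,
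$$\int_0^1|D_1t+D_2|^{-1/2}dt\le3|D_1|^{-1/2}.$$
Integrate the variables one at a time, skipping those on which the current polynomial does not depend. The process ends at a nonzero integer, so $\mathbb E|D|^{-1/2}\le3^{dN}$.

For general $f$, the joint law of the samples has density at most $F^N$ with respect to the uniform law. Thus $\mathbb E|D|^{-1/2}\le(3^dF)^N$, and Jensen's inequality gives
$$\mathbb E\log^-|D|\le2\log\big(1+\mathbb E|D|^{-1/2}\big)\le CN.$$

By the Cauchy–Binet formula, the positive eigenvalues of $BB^T$ have product at least $D^2$. Their sum is at most $2dN$. Consequently,
$$\sum_{\lambda>0}\log^-\lambda\le2dN+2\log^-|D|.$$
The positive numbers $\rho_n^2$ satisfy the same two bounds, since their product is the Gram determinant of the selected rows. Taking expectations proves both claims. □

## C. Proof of Theorem 3.3

By Lemma 3.1, we may replace $\mathbf K_0$ by $B$. Changing one sample changes $\operatorname{rank}B$ by at most one, and changing one neuron changes it by at most two. By the Efron–Stein inequality, its variance is $O(p)$. It remains to prove
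$$\frac1p\,\mathbb E[N-\operatorname{rank}B]\to\Delta(c).\tag{2}$$

**Step 1: reduction to step densities.** Suppose two densities are at total variation distance $\varepsilon$. Coupling the samples shows that the expected ranks differ by at most $\varepsilon N$. The values of $\Delta(c)$ differ by at most $c\varepsilon$. We may therefore cut $[-r,r]$ into $M$ equal segments and assume that $f$ is constant on each of the $M^d$ resulting boxes.

A *type* $a$ is a pair consisting of a feature and a segment. A box is a tuple $\mathbf a=(a_1,\dots,a_d)$ of types, one per feature. Let $\pi(\mathbf a)$ be its probability and let $\pi_a$ be the marginal probability of type $a$. Discard types with $\pi_a=0$, and put $\gamma=cdM$.

The function
$$\tilde S(w)=S(w^{1/3})=3w^{2/3}-2w$$
is concave and increasing on $[0,1]$. Within a box, the features are independent and uniform. Replacing $q_i^3$ by its average on each segment therefore preserves $V$ and does not decrease $A$. Hence $\Delta(c)=c\max\Phi$, where
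$$\Phi(q)=\sum_{\mathbf a}\pi(\mathbf a)\prod_{i=1}^dS(q_{a_i})-\frac2\gamma\sum_aq_a^3,\qquad q_a\in[0,1].$$

**Step 2: the local limit.** Let $\mathrm{NB}(\zeta)$ be the law of a Poisson variable with random mean $\zeta L$, where $L$ has density $Le^{-L}$. It gives $n\ge0$ the probability
$$(n+1)(1-z)^2z^n,\qquad z=\frac{\zeta}{1+\zeta}.\tag{3}$$
Keeping each point independently with probability $w$ turns $\mathrm{NB}(\zeta)$ into $\mathrm{NB}(w\zeta)$.

Explore the incidence graph from sample 1 for a fixed number of generations, measuring lengths in units of $2rd/p$. Around a coordinate of type $a$, the knots and the other samples converge to independent Poisson processes of rates $1$ and $\gamma\pi_a$. In the limit, the distances to the two nearest knots are independent exponentials. The cell thus contains $\mathrm{NB}(\gamma\pi_a)$ further samples, and all relative positions in it are independent and uniform. Each new sample has a box drawn from $\pi(\cdot\mid a)$, and its other coordinates are independent and uniform in their segments.

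With probability arbitrarily close to one, the exploration inspects a bounded number of windows, each of original length $O(1/p)$. The probability that two windows overlap, that one contains a segment endpoint, or that an undiscovered sample falls in two windows is $O(1/p)$. Hence the explored neighborhood, with its relative positions, converges in law to the branching tree just described.

**Step 3: the resolvent recursion.** For $\varepsilon>0$, put $Q_\varepsilon=\varepsilon[(\varepsilon\,\mathrm{Id}+BB^T)^{-1}]_{11}$. Then
$$\frac1{Q_\varepsilon}=\min_{\alpha:\,\alpha_1=1}\Big\{\|\alpha\|_2^2+\frac1\varepsilon\sum_I\Big\|\sum_{j\in I}\alpha_ju_{jI}\Big\|_2^2\Big\}.\tag{4}$$
On a tree, the variables are eliminated from the leaves with the ridge regression identity
$$\min_{\alpha}\Big\{\sum_{k=1}^Y\frac{\alpha_k^2}{\xi_k}+\frac1\varepsilon\Big\|u_0+\sum_{k=1}^Y\alpha_ku_k\Big\|_2^2\Big\}=u_0^T(\varepsilon\,\mathrm{Id}+W)^{-1}u_0.$$
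Here $W=\sum_{k=1}^Y\xi_ku_ku_k^T$, and $\xi_k=0$ forces $\alpha_k=0$.

This leads to the following definitions, for $\varepsilon\ge0$ and a family $\mu=(\mu_a)$ of laws on $[0,1]$. Take independent variables $Y\sim\mathrm{NB}(\gamma\pi_a)$, $\xi_k\sim\mu_a$ and $u_k=(1,t_k)^T$ with $t_k$ uniform on $[0,1]$. Set
$$H_a=\sup_{y\in\mathbb R^2}\{2y^Tu_0-y^T(\varepsilon\,\mathrm{Id}+W)y\}\in(0,\infty].$$
This equals $u_0^T(\varepsilon\,\mathrm{Id}+W)^{-1}u_0$ when the inverse exists. Draw $\mathbf a\sim\pi$ and then independent $H_{a_1},\dots,H_{a_d}$. For a type $a$ of feature $i$, define
$$h_\varepsilon(\mu)=\mathbb E\,\frac1{1+\sum_lH_{a_l}},\qquad (T_\varepsilon\mu)_a=\operatorname{Law}\Big(\frac1{1+\sum_{l\ne i}H_{a_l}}\ \Big|\ a_i=a\Big).$$

Both maps are nondecreasing in $\varepsilon$, and in $\mu$ for the stochastic order. They are weakly continuous in $\mu$ when $\varepsilon>0$. They are also continuous when $\varepsilon\downarrow0$ and $\mu$ decreases: couple the $\xi_k$ monotonically and exchange the two suprema.

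Let $\mathbf 0$ and $\mathbf 1$ be the families of point masses at $0$ and $1$. Forcing $\alpha$ to vanish beyond generation $n$ increases (4). Deleting all terms beyond generation $n+1$ decreases it. Step 2 therefore gives
$$h_\varepsilon(T_\varepsilon^n\mathbf 0)\le\liminf\mathbb EQ_\varepsilon\le\limsup\mathbb EQ_\varepsilon\le h_\varepsilon(T_\varepsilon^n\mathbf 1).\tag{5}$$

**Step 4: the two bounds meet.** For a law $\nu$ on $[0,1]$ and an independent $\xi_0\sim\nu$, put
$$m_a(\nu,\mu)=\mathbb E\Big[\frac{\xi_0H_a}{1+\xi_0H_a}\,;\,H_a<\infty\Big].$$
This is nondecreasing in $\nu$. When all $H_{a_i}$ are finite,
$$\frac1{1+\sum_lH_{a_l}}=1-\sum_i\frac{H_{a_i}}{1+\sum_lH_{a_l}}.$$
Taking expectations yields, for every $\varepsilon\ge0$,
$$h_\varepsilon(\mu)=\mathbb P(\text{all }H_{a_i}<\infty)-\sum_a\pi_a\,m_a\big((T_\varepsilon\mu)_a,\mu\big).\tag{6}$$
With $W'=W+\xi_0u_0u_0^T$, the Sherman–Morrison formula gives
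$$\frac{\xi_0H_a}{1+\xi_0H_a}=\xi_0u_0^T(\varepsilon\,\mathrm{Id}+W')^{-1}u_0\tag{7}$$
whenever $\varepsilon\,\mathrm{Id}+W$ is invertible. If $\varepsilon>0$ and $\nu=\mu_a$, exchangeability of the indices $0,\dots,Y$ then gives
$$m_a(\mu_a,\mu)=\mathbb E\,\frac{2-\varepsilon\operatorname{tr}(\varepsilon\,\mathrm{Id}+W')^{-1}}{Y+1},$$
which is nondecreasing in $\mu$.

The sequences $T_\varepsilon^n\mathbf 0$ and $T_\varepsilon^n\mathbf 1$ converge monotonically to fixed points $\underline\mu^\varepsilon\le\mu^\varepsilon$. Monotonicity of $h_\varepsilon$ gives $h_\varepsilon(\underline\mu^\varepsilon)\le h_\varepsilon(\mu^\varepsilon)$, while (6) and the last display give the reverse inequality. By (5),
$$\mathbb EQ_\varepsilon\to h_\varepsilon(\mu^\varepsilon).\tag{8}$$

**Step 5: the limit $\varepsilon\downarrow0$.** This step adapts Lemma 10 and Theorem 8 of Bordenave et al. (2011). Associate with $\mu$ the numbers
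$$\zeta_a=\gamma\pi_a\,\mu_a((0,1]),\qquad q_a(\mu)=\frac{\zeta_a}{1+\zeta_a}.$$
The number $Y^+$ of positive variables among $\xi_1,\dots,\xi_Y$ has law $\mathrm{NB}(\zeta_a)$. Almost surely, any two of the $u_k$ are linearly independent. At $\varepsilon=0$, $H_a$ is thus finite exactly when $Y^+\ge2$. By (3), this has probability
$$1-(1-q_a)^2(1+2q_a)=S(q_a).$$

Let $\xi_0\sim\mu_a$. Given $\xi_0>0$ and $Y^+=n\ge2$, the $n+1$ positive terms $\xi_ku_k^TW'^{-1}u_k$ are exchangeable and sum to $2$. So (3) and (7) give, at $\varepsilon=0$,
$$\pi_am_a(\mu_a,\mu)=\frac{\zeta_a}\gamma\sum_{n\ge2}2(1-q_a)^2q_a^n=\frac{2q_a^3}\gamma.$$
Substituting in (6), we obtain
$$T_0\mu\le\mu\ \Longrightarrow\ h_0(\mu)\ge\Phi(q(\mu)),\quad\text{with equality if }T_0\mu=\mu.\tag{9}$$

As $\varepsilon\downarrow0$, the family $\mu^\varepsilon$ decreases to a fixed point $\mu^0$ of $T_0$. Hence
$$\lim_{\varepsilon\downarrow0}h_\varepsilon(\mu^\varepsilon)=\Phi(q(\mu^0))\le\max\Phi.$$

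Conversely, let $q^*$ maximize $\Phi$. For a type $a$ of feature $i$, set
$$w_a=\mathbb E\Big[\prod_{l\ne i}S(q^*_{a_l})\ \Big|\ a_i=a\Big],\qquad \zeta_a^*=\gamma\pi_aw_a.$$
With the other coordinates fixed at $q^*$, the function $\gamma\Phi$ is a constant plus $3\zeta_a^*q_a^2-2(1+\zeta_a^*)q_a^3$. This has a unique maximizer on $[0,1]$, so $q_a^*=\zeta_a^*/(1+\zeta_a^*)$.

Let $\nu_a$ be the Bernoulli law with parameter $w_a$, so that $q(\nu)=q^*$. Whenever $q(\mu)=q^*$, the law $(T_0\mu)_a$ gives mass $w_a$ to $(0,1]$. It follows that $T_0\nu\le\nu$, that $T_0^n\nu$ decreases, and that $q(T_0^n\nu)=q^*$ for all $n$. By monotonicity and (9),
$$h_\varepsilon(T_\varepsilon^n\mathbf 1)\ge h_0(T_0^n\nu)\ge\Phi(q^*).$$
Letting $n\to\infty$, we conclude that
$$\lim_{\varepsilon\downarrow0}h_\varepsilon(\mu^\varepsilon)=\max\Phi.\tag{10}$$

**Step 6: from the resolvent to the rank.** By exchangeability of the samples, $N\,\mathbb EQ_\varepsilon=\mathbb E\sum_\lambda\varepsilon/(\varepsilon+\lambda)$. For $\lambda>0$ and $0<\varepsilon<1$,
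$$\frac\varepsilon{\varepsilon+\lambda}\le\sqrt\varepsilon+\frac{2\log^-\lambda}{\log(1/\varepsilon)}.$$
Lemma 3.2 therefore gives
$$0\le\mathbb EQ_\varepsilon-\frac{\mathbb E[N-\operatorname{rank}B]}N\le\sqrt\varepsilon+\frac C{\log(1/\varepsilon)}.$$
Let $p\to\infty$ and then $\varepsilon\downarrow0$. Equations (8) and (10) yield (2). □

## D. Proof of Lemma 4.1

Condition on the selectors. W.h.p., every $p_i$ is at least $p/(2d)$. Fix a set $J$ of size $n\le p/(2d)$, and let $m_i$ be the number of cells of feature $i$ that it meets.

If $f$ is uniform, the $m_i$ are independent, and all interleavings of the $n$ samples with the $p_i$ knots are equally likely. Hence
$$\mathbb P(m_i=m)=\frac{\binom{p_i+1}{m}\binom{n-1}{m-1}}{\binom{p_i+n}{n}}\le\binom{n-1}{m-1}\frac{n!}{m!\,(p_i+1)^{n-m}}\le\binom{n-1}{m-1}\Big(\frac{2dn}p\Big)^{n-m}.$$
The set $J$ violates the claim when $\sum_i(n-m_i)\ge5n/4$. This has probability at most $2^{dn}(2dn/p)^{5n/4}$. For general $f$, the bound is multiplied by $F^n$.

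There are at most $(eN/n)^n$ choices of $J$. The total failure probability is thus at most
$$\sum_{1\le n\le\delta N}\big[C(n/N)^{1/4}\big]^n.$$
Choose $\delta$ so that $C\delta^{1/4}\le1/2$ and $\delta N\le p/(2d)$ for large $p$. The sum tends to zero by dominated convergence. □

## E. Proof of Theorem 4.2

If $c>c^*(f)$, then $\Delta(c)>0$ and Theorem 3.3 applies. For $c<c^*(f)$, we use an argument analogous to the passage from bit errors to block errors in coding theory (Richardson & Urbanke, 2008).

Extend the sequence of samples, keeping the network fixed, and put $\omega_n=\mathbb P(\rho_n=0)$. The rows are exchangeable, so $\omega_n$ is nondecreasing. Moreover, $\sum_{n\le N}\omega_n=\mathbb E[N-\operatorname{rank}B]$. Take $c<c'<c^*(f)$ and $N'=\lfloor c'p\rfloor$. By (2),
$$(N'-N)\,\omega_N\le\sum_{n\le N'}\omega_n=o(p).$$
Hence $\omega_N\to0$. The expected number of rows of $B$ lying in the span of the other $N-1$ rows is $N\omega_N$. By Markov's inequality, w.h.p. there are at most $\delta N$ such rows.

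Suppose $B^T\alpha=0$ with $\alpha\ne0$, and let $J$ be the support of $\alpha$. Each row in $J$ lies in the span of the others, so $|J|\le\delta N$. Every cell satisfies $\sum_{j\in I}\alpha_ju_{jI}=0$, and any two of its vectors $u_{jI}$ are linearly independent. Every cell met by $J$ thus contains at least three samples of $J$. Since $d\ge2$,
$$|\Gamma(J)|\le\frac d3|J|\le\Big(d-\frac54\Big)|J|,$$
contradicting Lemma 4.1. So $B$ has full row rank w.h.p., and so does $G$ by Lemma 3.1. □

## F. Proof of Theorem 4.3

For any density, the constant profile $q_i\equiv z\in(0,1]$ gives
$$\frac{V(q)}{A(q)}=\frac{2z^3}{S(z)^d}=\frac2{z^{2d-3}(3-2z)^d}.$$
Logarithmic differentiation shows that the unique minimum is at $z_d=(2d-3)/(2d-2)$. There $3-2z_d=d/(d-1)$, and the ratio equals $c_d$. Since the ratio equals $2$ at $z=1$, we get $c^*(f)\le c_d<2$.

For an arbitrary profile, put $w=V(q)/2$ and let $U$ be uniform on $[-r,r]$. The density bound, the arithmetic–geometric mean inequality and the concavity of $\tilde S$ give
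$$A(q)\le F\prod_i\mathbb E\,\tilde S\big(q_i(U)^3\big)\le F\,\tilde S(w)^d\le F\,\frac{2w}{c_d}.$$
The last step is the preceding minimization with $z=w^{1/3}$. Thus $V(q)/A(q)\ge c_d/F$. □

## G. Proof of Theorem 4.4

We combine the distance method of Rudelson & Vershynin (2008) with the expander argument of Berinde et al. (2008).

Take $N'$ as in Appendix E. By (2) and Lemma 3.2,
$$\sum_{n\le N'}\mathbb P(\rho_n\le1/p)\le o(p)+\frac{CN'}{\log p}=o(p).$$
The summands are nondecreasing, so $\mathbb P(\rho_N\le1/p)\to0$. Let $J$ be the set of rows of $B$ within distance $1/p$ of the span of the other rows. By Markov's inequality, $|J|\le\delta N$ w.h.p.

Fix $\alpha\in\mathbb R^N$, and let $\alpha_J$ be its restriction to $J$, extended by zero. For $j\notin J$, we have $|\alpha_j|\le p\|B^T\alpha\|_2$. Since the rows have bounded norm,
$$\|B^T\alpha_J\|_2\le Cp^2\|B^T\alpha\|_2.$$

Order $J$ by decreasing $|\alpha_j|$, and let $e_j$ count the cells whose first member in $J$ is $j$. By Lemma 4.1, the first $n$ values of $e_j$ sum to at least $(d-\frac54)n$. The triangle inequality in each cell, followed by summation by parts, gives
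$$\sum_I\Big|\sum_{j\in J\cap I}\alpha_j\Big|\ge\sum_{j\in J}(2e_j-d)|\alpha_j|\ge\Big(d-\frac52\Big)\|\alpha_J\|_1\ge\frac12\|\alpha_J\|_2.$$
The left side is at most $\sqrt{p+d}\,\|B^T\alpha_J\|_2$. Combining these bounds with Lemma 3.1, w.h.p. every $\alpha$ satisfies
$$\|\alpha\|_2\le Cp^{5/2}\|B^T\alpha\|_2\le Cp^{15/2}\|G^T\alpha\|_2\le p^8\|G^T\alpha\|_2.$$
This is the eigenvalue bound. The vector $\eta=G^T\mathbf K_0^{-1}y$ gives the second claim. □

## H. Proof of Proposition 5.1

Setting a profile to zero outside $[-\ell,\ell]$ preserves $A$ and does not increase $V$. After rescaling, the problem is that of the full cube, with $V$ multiplied by $\ell/r$. Hence $c^*:=c^*(f)=c_d\ell/r$, attained by $q_i=z_d\mathbb 1_{[-\ell,\ell]}$. This profile gives $\Delta(c)\ge(c-c^*)S(z_d)^d$.

Put $N^*=\lfloor c^*p\rfloor$. In the notation of Appendix E, equation (2) and $\Delta(c^*)=0$ give
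$$(N-N^*)\,\omega_N\ge\sum_{N^*<n\le N}\omega_n=p\,\Delta(c)+o(p).$$
Thus $\liminf\omega_N\ge S(z_d)^d$. By Lemma 3.1, the expected fraction of locked samples is $\omega_N+o(1)$. □

## I. Proof of Proposition 5.2

By scaling, take $r=1$. Put $\ell_d=\sqrt{2\log d/d}$ and fix $\varepsilon\in(0,1)$. In this proof, $C$ does not depend on $d$.

For the upper bound, take $q_i=\mathbb 1_{[-\ell,\ell]}$ with $\ell=(1+\varepsilon)\ell_d$. The density of $X_i$ is at most $C\sqrt d\,e^{-(d-1)t^2/2}$, so $\mathbb P(|X_i|>\ell)=o(1/d)$. Hence $A(q)\to1$, while $V(q)=2(1+\varepsilon)\ell_d$.

For the lower bound, put $\ell=(1-\varepsilon)\ell_d$. Profiles with $V(q)\ge2(1-\varepsilon)\ell$ satisfy $V/A\ge2(1-\varepsilon)^2\ell_d$. For any other profile, let $w=\frac1d\sum_iq_i^3$, extended by zero, so that $V(q)=\int w$. Let $\Xi\sim\mathcal N(0,1/d)$ and $\bar S=\mathbb E\,\tilde S(w(\Xi))$.

By Stirling's formula, $f_d$ is at most $C\sqrt d$ times the density of $\mathcal N(0,\mathrm{Id}/d)$. As in Appendix F, this gives $A(q)\le C\sqrt d\,\bar S^d$. We bound $\bar S$ in two ways.

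First, $\tilde S(w)\le3w^{2/3}$, and Jensen's inequality gives
$$\bar S^2\le\bar S^{3/2}\le C\,\mathbb E\,w(\Xi)\le C\sqrt d\,V(q).$$
Second, the average of $w$ on $[-\ell,\ell]$ is at most $1-\varepsilon$, and the density of $\Xi$ there is at least $\sqrt{d/(2\pi)}\,d^{-(1-\varepsilon)^2}$. Since $\tilde S$ is concave and $\tilde S(1-\varepsilon)<1$,
$$1-\bar S\ge\kappa_\varepsilon\,d^{-(1-\varepsilon)^2}$$
for some $\kappa_\varepsilon>0$. Together,
$$A(q)\le Cd\,V(q)\exp\big(-\kappa_\varepsilon(d-2)\,d^{-(1-\varepsilon)^2}\big)\le V(q)$$
for large $d$, uniformly over these profiles. Their ratio $V/A$ is thus at least $1$.

Therefore $c^*(f_d)\ge2(1-\varepsilon)^2\ell_d$ for large $d$. Letting $\varepsilon\downarrow0$ in both bounds gives $c^*(f_d)\sim2\ell_d$. □
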